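# Sharp Superresolution Rates in the Markov Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be a characteristic function on a finite measure space. Lewis gave a sufficient condition under which every density $0\le x\le1$ with moments within $\delta$ of those of $\bar x$ satisfies $\|x-\bar x\|_1=O(\delta^{1/2})$. We give a necessary and sufficient condition, together with the best constant. We then consider Lebesgue measure on a compact subset of $\mathbb R^N$, $N\ge2$, moments of degree at most $d\ge3$, and a fixed set $\{p>0\}$ with $p$ a nonzero polynomial of degree at most $d$. Here we raise Putinar's worst-case exponent $1/(d+1)$ to $2/(d+2)$, and to $(2d-3)/(d^2-2)$ unless the set is cut out by $d$ hyperplanes of a pencil. The constants depend on $p$. If the compact set has interior points, both exponents are best possible, even when finitely many further smooth moments are known.

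## 1. INTRODUCTION

The Markov moment problem asks what can be learned about a density $0\le\bar x\le1$ on a finite measure space $(S,\rho)$ from its moments $\int a\bar x$, where $a=(a_1,\dots,a_n)^T$ is a vector of integrable weights (see [6]). For certain characteristic functions $\bar x$, approximate moments already determine $\bar x$ approximately in $L_1$. This is known as superresolution (see [4]). Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The worst reconstruction error at noise level $\delta$ is

$$\omega(\delta)=\sup\Big\{\|x-\bar x\|_1 \;\Big|\; 0\le x\le1\text{ a.e.},\ \Big\|\int(x-\bar x)a\Big\|\le\delta\Big\}.$$

Suppose that $\bar x=\chi_{\{\lambda^Ta>0\}}$, with $\lambda^Ta\ne0$ a.e. Lewis [7, Theorem 2.2] proved that $\omega(\delta)\to0$ as $\delta\downarrow0$. He also proved that

$$\limsup_{\delta\downarrow0}\delta^{-1/2}\omega(\delta)\le(2\beta\|\lambda\|_*)^{1/2}\quad\text{if}\quad\beta=\limsup_{t\downarrow0}t^{-1}\rho\{|\lambda^Ta|\le t\}<\infty. \tag{1.1}$$

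In several variables the condition $\beta<\infty$ can fail for sets as simple as $\{s_1s_2>0\}$. Putinar [9, Theorem 4.1] treated every set $\{p>0\}$ in a cube, where $p$ is a polynomial of degree $d$ and the weights are the monomials of degree at most $d$. He obtained

$$\omega(\delta)=O\big(\delta^{1/(|\alpha|+1)}\big), \tag{1.2}$$

where $s^\alpha$ is the leading monomial of $p$ in a lexicographic order. In the worst case the exponent is $1/(d+1)$, which also follows, uniformly in $p$, from the Carbery–Wright inequality [1]. We know of no better general estimate.

This note has two results. Theorem 2.2 gives an exact formula for $\omega$ in Lewis's setting, and hence a criterion and the best constant for each Hölder rate. Theorem 2.6 shows that, for polynomial sets in dimension $N\ge2$ and degree at most $d\ge3$,

$$\omega(\delta)=O\big(\delta^{2/(d+2)}\big).$$

It identifies the sets for which this order is attained, finds the next worst order, and improves the exponent in (1.2) whenever $|\alpha|\ge2$. Like (1.1), these estimates concern a fixed set, and we do not claim uniformity in $p$. The exponent $2/(d+2)$ can be seen in a simple case.

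EXAMPLE. Let $S$ be the unit disc, and let $p=r^d\cos d\varphi$ in polar coordinates. Let $x_h=1-\bar x$ for $r<h$ and $x_h=\bar x$ elsewhere. On the small disc $\bar x-x_h=\operatorname{sign}\cos d\varphi$, which is orthogonal to all polynomials of degree less than $d$. Each smooth moment therefore changes by $O(h^{d+2})$, while $\|x_h-\bar x\|_1=\pi h^2$.

The exponents have counterparts in complex algebraic geometry. The numbers $2/d$ and $(2d-3)/(d-1)^2$ that appear below are the two smallest log canonical thresholds of reduced plane curves of degree $d$ (Cheltsov [2]). De Fernex, Ein and Mustață [3] bounded such thresholds in all dimensions. A bound on the threshold yields an upper bound for $\omega$ with an arbitrarily small loss in the exponent. It yields no lower bound, since $\omega$ can be much smaller than the sublevel sets of $p$ suggest, as an example in Section 2 shows. We prove upper bounds without this loss, and matching lower bounds in the worst cases. Only part (d) of Theorem 2.6 uses the theory of thresholds.

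## 2. THE MAIN RESULTS

Let $\bar x$ be a characteristic function, and put $\sigma=2\bar x-1$ and $u^+=\max\{u,0\}$. In place of a single multiplier $\lambda$ we use the best multiplier of each size:

$$H(R)=\min_{\|\mu\|_*\le R}\int(1-\sigma\mu^Ta)^+\qquad(R\ge0). \tag{2.1}$$

This is a version of the hinge-loss approximation error used in the theory of support vector machines (see [12]).

THEOREM 2.2. *Let $a_1,\dots,a_n\in L_1(S)$, and let $\bar x$ be the characteristic function of any measurable set. Then*

$$\omega(\delta)=\min_{R\ge0}\{H(R)+R\delta\}\qquad(\delta>0). \tag{2.3}$$

*In particular, $\omega(\delta)\to0$ as $\delta\downarrow0$ if and only if $H(R)\to0$ as $R\to\infty$. For $\theta>0$ and $\gamma=\theta/(1+\theta)$ we have, in $[0,+\infty]$,*

$$\limsup_{\delta\downarrow0}\delta^{-\gamma}\omega(\delta)=(1+\theta)\theta^{-\gamma}\Big(\limsup_{R\to\infty}R^\theta H(R)\Big)^{1-\gamma}. \tag{2.4}$$

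Thus the square-root rate holds exactly when $H(R)=O(1/R)$, and the best constant is $2(\limsup RH(R))^{1/2}$. If $\bar x=\chi_{\{\lambda^Ta>0\}}$ with $\lambda\neq0$, then the choice $\mu=\lambda/t$, with $t=\|\lambda\|_*/R$, gives

$$H(R)\le\int\big(1-|\lambda^Ta|/t\big)^+=\frac1t\int_0^t\rho\{|\lambda^Ta|\le\tau\}\,d\tau. \tag{2.5}$$

Both parts of Lewis's theorem follow, the second because $\limsup RH(R)\le\beta\|\lambda\|_*/2$.

For the second theorem we use the following *polynomial setting*. The set $S\subset\mathbb R^N$ is compact, $N\ge2$, and $\rho$ is Lebesgue measure. The weights are integrable, and their span contains all polynomials of degree at most $d$. Finally, $\bar x=\chi_{\{p>0\}}$ for a nonzero real polynomial $p$ of degree at most $d$. Dividing $p$ by a square factor changes $\bar x$ only on a null set, so *we take $p$ to be square-free*.

The *multiplicity* of a polynomial at a point is its order of vanishing there. We call $p$ a *pencil* if, in suitable real affine coordinates, it is a product of $d$ pairwise nonproportional real linear forms in $s_1,s_2$. Its *axis* is then $\{s_1=s_2=0\}$. Put

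$$\theta_m=\frac1m+\frac{m-1}{(d-1)^2}\qquad(1\le m\le d-1).$$

These numbers decrease from $\theta_1=1$ to $\theta_{d-1}=(2d-3)/(d-1)^2$. For $d\ge3$ we have $2/d<\theta_{d-1}<3/d$.

THEOREM 2.6. *In the polynomial setting with $d\ge3$, the following hold as $\delta\downarrow0$, with constants depending on $p$, $S$, the weights and the norm.*

(a) *In all cases $\omega(\delta)=O(\delta^{2/(d+2)})$.*

(b) *If $p$ is not a pencil, then $\omega(\delta)=O(\delta^{(2d-3)/(d^2-2)})$.*

(c) *If $1\le m\le d-1$ and $p$ has multiplicity at most $m$ at every point of $S$, then $\omega(\delta)=O(\delta^{\theta_m/(1+\theta_m)})$.*

(d) *Let $\deg p=d$ and $P(s_0,s)=s_0^dp(s/s_0)$. If $\{\nabla P=0\}$ has codimension at least $k$ in $\mathbb C^{N+1}$, where $2\le k<d$, then $\omega(\delta)=O(\delta^{k/(k+d)})$.*

(e) *Suppose also that $S$ has nonempty interior and that the weights are $C^\infty$ there. Then the order in* (a) *is exact for every pencil whose axis meets the interior. The order in* (b) *is exact for some $p$. So are the orders in* (c) *for $m=1$ and $m=d-1$, and the order in* (d) *for each $k\le N$. If $d=mr$ with integers $m,r\ge2$, then $\theta_m$ in* (c) *cannot be replaced by any number greater than $1/m+m/d^2$.*

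To compare this with (1.2), note that $\partial^\alpha p$ is a nonzero constant when $s^\alpha$ is a lexicographically leading monomial. All multiplicities of $p$, and of its factors, are then at most $|\alpha|$. So (c) gives a larger exponent than (1.2) when $2\le|\alpha|<d$, and (a) does so when $|\alpha|=d$.

We prepare for the proofs with several lemmas. The first is a standard minimax argument, in the spirit of the duality used in [7].

LEMMA 2.7. *For $R\ge0$ we have $H(R)=\sup_{\delta\ge0}\{\omega(\delta)-R\delta\}$.*

*Proof.* Let $Y$ be the weak-star compact convex set $\{y\in L_\infty\mid0\le y\le1\}$. The map $x\mapsto y=\sigma(\bar x-x)=|\bar x-x|$ is a bijection of $Y$, and $\int(\bar x-x)a=\int\sigma ya$. By the minimax theorem [11],

$$H(R)=\min_{\|\mu\|_*\le R}\ \max_{y\in Y}\int y(1-\sigma\mu^Ta)=\max_{y\in Y}\Big\{\int y-R\Big\|\int\sigma ya\Big\|\Big\}.$$

By the definition of $\omega$, this is the stated supremum. ∎

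Say that a function $g$ has *index* $\theta>0$ on a bounded set $K$ if the Lebesgue measure of $\{s\in K\mid|g(s)|\le t\}$ is at most $Ct^\theta$ for all $t>0$. Only small $t$ matter, and $g$ then has every smaller positive index as well. Here and below, $C$ and $c$ are positive constants whose values may change.

We estimate sublevel sets through the roots of $p$ on parallel lines, a method used by Phong, Stein and Sturm [8].

LEMMA 2.8. *Let $f(y)=\prod_{i=1}^j(y-r_i)$ with $r_i\in\mathbb C$. The set $\{y\in\mathbb R\mid|f(y)|\le t\}$ has measure at most $2jt^{1/j}$. If $j\ge2$ and $D_f=\prod_{i<l}|r_i-r_l|^2>0$, it also has measure at most*

$$4j\,t^{2/j}D_f^{-1/(j(j-1))}.$$

*Proof.* Fix $y$ in the set, and order the roots so that the distances $b_i=|y-r_i|$ are nondecreasing. Then $b_1\le t^{1/j}$, which gives the first bound.

Put $J=j(j-1)$. Since $|r_i-r_l|\le2b_l$ for $i<l$,

$$b_1D_f^{1/J}\le2b_1\prod_{l=2}^jb_l^{2(l-1)/J}.$$

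The exponents of $b_1,\dots,b_l$ on the right add up to

$$1+\frac{l(l-1)}J=\frac{2l}j+\frac{(j-l)(j-l-1)}J\ge\frac{2l}j,$$

with equality for $l=j$. If $b_1>0$, taking logarithms and summing by parts shows that the right side is at most $2(b_1\cdots b_j)^{2/j}\le2t^{2/j}$. So in all cases $y$ lies within $2t^{2/j}D_f^{-1/J}$ of one of the $j$ roots. ∎

The next lemma limits how fast the roots can coalesce. For plane curves it is a form of a known bound on Milnor numbers (see Huh [5]). We give a direct proof in all dimensions.

LEMMA 2.9. *Let $p$ be square-free of degree $e\le d$, with multiplicity $j$ at $0$, where $2\le j\le d-1$. There are linear coordinates $s=(u,y)\in\mathbb R^{N-1}\times\mathbb R$ such that*

(i) *the coefficient of $y^e$ in $p$ is nonzero, and $p(0,y)$ vanishes to order exactly $j$ at $y=0$;*

(ii) *the discriminant $\Delta(u)$ of $p(u,\cdot)$ is a nonzero polynomial with multiplicity at most $(d-1)^2$ at $0$.*

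*Proof.* Let $p_i$ be the homogeneous part of $p$ of degree $i$, and let $v$ be the direction of the $y$-axis. Property (i) holds whenever $p_e(v)p_j(v)\ne0$. In that case $\Delta\not\equiv0$, because $p$ is square-free. The roots of $p(u,\cdot)$ are $O(1+|u|)$, so $\deg\Delta\le e(e-1)$. This proves (ii) if $e<d$.

Suppose that $e=d$, and consider

$$Q=d\,p-s\cdot\nabla p=\sum_i(d-i)p_i.$$

This polynomial has degree at most $d-1$, and it is nonzero because $j<d$. No irreducible factor $g$ of $Q$ divides all the partial derivatives of $p$. Otherwise $g$ would divide $p$, and then so would $g^2$. Hence the directions $v$ for which $g$ divides $\partial_vp$ form a proper subspace. We may therefore choose $v$ so that (i) holds and $\partial_yp$ is coprime to $Q$.

Let $\eta_1(u),\dots,\eta_{d-1}(u)$ be the roots of $\partial_yp(u,\cdot)$. They are also $O(1+|u|)$. The resultant

$$\Psi(u)=\prod_iQ(u,\eta_i(u))$$

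is thus a nonzero polynomial of degree at most $(d-1)^2$. Also, $\Delta(u)$ is a nonzero constant times $\prod_ip(u,\eta_i(u))$.

Choose a line $u=\tau w$ on which neither $\Psi$ nor $\Delta$ vanishes identically. Expand each $\eta_i(\tau w)$ as a Puiseux series at $\tau=0$, and put $v_i(\tau)=p(\tau w,\eta_i(\tau w))$. Since $\partial_yp=0$ along this curve,

$$Q(\tau w,\eta_i(\tau w))=d\,v_i(\tau)-\tau v_i'(\tau).$$

The order of the right side at $\tau=0$ is at least that of $v_i$. Adding over $i$ gives

$$\operatorname{ord}\Delta(\tau w)\le\operatorname{ord}\Psi(\tau w)\le(d-1)^2.$$

The multiplicity of $\Delta$ at $0$ is at most $\operatorname{ord}\Delta(\tau w)$, so (ii) holds. ∎

LEMMA 2.10. *Let $p$ be a nonzero real polynomial with multiplicity $j\ge1$ at a real point $z$.*

(i) *In any number of variables, $p$ has index $1/j$ on a neighbourhood of $z$.*

(ii) *If there are at least two variables, $p$ is square-free, $\deg p\le d$ and $j\le d-1$, then $p$ has index $\theta_j$ on a neighbourhood of $z$.*

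*Proof.* Take $z=0$, and choose coordinates with property (i) of Lemma 2.9, as we can for any polynomial. By continuity of the roots, there is a box $U\times I$ about $0$ with the following property. For $u\in U$ the roots of $p(u,\cdot)$ are uniformly bounded, $j$ of them are near $0$, and the others are at distance at least $c$ from $I$.

Let $f_u$ be the monic polynomial with those $j$ roots. Then $|p(u,y)|\ge c|f_u(y)|$ on the box. Write $\ell(u)$ for the measure of $\{y\in I\mid|p(u,y)|\le t\}$. Lemma 2.8 gives $\ell(u)\le Ct^{1/j}$, and (i) follows by Fubini's theorem.

For (ii) we may assume that $j\ge2$ and use the coordinates of Lemma 2.9. Put $J=j(j-1)$ and $M=(d-1)^2$, so that $J<M$. Since all the roots are bounded, $D_{f_u}\ge c|\Delta(u)|$. Hence

$$\ell(u)\le C\min\{t^{1/j},\ t^{2/j}|\Delta(u)|^{-1/J}\}.$$

After shrinking $U$, part (i) and Lemma 2.9 show that $\Delta$ has index $1/M$ on $U$. So the set $\{u\in U\mid\ell(u)>\tau\}$ has measure at most $C(t^{2/j}/\tau)^{J/M}$, and

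$$\int_U\ell(u)\,du\le C\int_0^{Ct^{1/j}}\big(t^{2/j}/\tau\big)^{J/M}d\tau\le Ct^{(1+J/M)/j}=Ct^{\theta_j}.\qquad∎$$

Points of multiplicity $d$ are handled by scaling.

LEMMA 2.11. *Let $G$ be a form of degree $d$ on $\mathbb R^k$ that has index $\theta$ on the shell $1\le|u|\le2$, and let $K\subset\mathbb R^k$ be bounded. If $\theta\ne k/d$, then $G$ has index $\min\{\theta,k/d\}$ on $K$. If $\theta=k/d$, then $\{u\in K\mid|G(u)|\le t\}$ has measure $O(t^\theta\log(1/t))$ as $t\downarrow0$.*

*Proof.* By homogeneity, the shell $2^{-i}\le|u|\le2^{1-i}$ contributes at most $C2^{-ik}\min\{1,(2^{id}t)^\theta\}$. Sum over the shells that meet $K$, splitting the sum where $2^{id}t$ passes $1$. ∎

For part (d) we quote two facts about the log canonical threshold $\kappa\in(0,1]$ of a nonzero real form $P$ of degree $d$, regarded as a function on $\mathbb C^{N+1}$.

- The function $|P|^{-\tau}$ is locally integrable on $\mathbb R^{N+1}$ for $0<\tau<\kappa$. This is the standard consequence of a resolution of singularities defined over $\mathbb R$ (see [10]).
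- Let $Z$ be the locus where the pair $(\mathbb C^{N+1},\kappa\cdot\{P=0\})$ is not log terminal, and let $\nu$ be its codimension. Then $\kappa\ge\nu/d$. If equality holds, $Z$ is a linear subspace and $P$ is invariant under translation by $Z$ [3, Theorem 0.2].

When $\kappa<1$, the locus $Z$ lies in $\{\nabla P=0\}$, because the pair is log terminal wherever $\nabla P\ne0$.

LEMMA 2.12. *Under the hypotheses of Theorem* 2.6(d), *$p$ has index $k/d$ on $S$.*

*Proof.* If $|p(s)|\le t$ and $1\le s_0\le2$, then $|P(s_0,s_0s)|\le2^dt$. It therefore suffices to show that $P$ has index $k/d$ on bounded subsets of $\mathbb R^{N+1}$. If $\kappa>k/d$, this follows from the first fact and Chebyshev's inequality.

Otherwise $\kappa\le k/d<1$, so $\nu\ge k$. The second fact then forces $\nu=k$ and $\kappa=k/d$. The subspace $L=\{v\in\mathbb C^{N+1}\mid\partial_vP\equiv0\}$ contains $Z$ and lies in $\{\nabla P=0\}$, so it has codimension $k$. It is defined by real equations. Hence, in suitable real coordinates, $P$ is a form $G$ in $k$ variables.

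By the hypothesis on the codimension, the cone $\{\nabla G=0\}\subset\mathbb C^k$ is just the origin. Lemma 2.10(i) and compactness show that $G$ has index $1$ on the shell. Now apply Lemma 2.11 and Fubini's theorem. ∎

The last lemma supplies the lower bounds. It perturbs $\bar x$ near a zero of $p$ in such a way that all the lower-order moments cancel.

LEMMA 2.13. *In the polynomial setting, let the weights be $C^\infty$ near an interior point of $S$. Suppose that, in some $C^\infty$ coordinates $(u,s')\in\mathbb R^k\times\mathbb R^{N-k}$ centred there, $p$ depends only on $u$. Let $w_1,\dots,w_k>0$ and $T_hu=(h^{w_1}u_1,\dots,h^{w_k}u_k)$. Suppose that*

$$h^{-1}p(T_hu)\to f(u)\qquad(h\downarrow0,\ u\in\mathbb R^k),$$

*where $f$ is a nonzero square-free polynomial each of whose real irreducible factors changes sign. Then, with $\theta=\sum_iw_i$, we have $\omega(\delta)\ge c\,\delta^{\theta/(1+\theta)}$ for all small $\delta>0$.*

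*Proof.* Give $u_i$ the weight $w_i$. The limit satisfies $f(T_hu)=hf(u)$, so $f$ has weighted degree $1$ and its factors are weighted homogeneous. Let $\phi$ be the vector of all monomials of weighted degree less than $1$, and let $B=(-1,1)^k$.

We first claim that no nonzero $q=\xi^T\phi$ satisfies $fq\le0$ on $B$. Suppose that one does, and let $g$ be an irreducible factor of $f$. By scaling, $g$ changes sign in $B$, so its zeros in $B$ form a set of dimension $k-1$. The set $\{f=0,\ \nabla f=0\}$ has dimension at most $k-2$, because $f$ is square-free. At every other zero of $g$ in $B$ the function $f$ changes sign, and so $q$ vanishes. Since coprime polynomials have no common zero set of dimension $k-1$, $g$ divides $q$. Thus $f$ divides $q$, which is impossible in view of the weighted degrees.

Let $\sigma_h(u)$ be $1$ if $p(T_hu)>0$ and $-1$ otherwise. Then $\sigma_h\to\operatorname{sign}f$ a.e. on $B$. The compact convex set

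$$Z_h=\Big\{\int_B\sigma_hy\,\phi\;\Big|\;0\le y\le1\Big\}$$

has support function $\xi\mapsto\int_B(\sigma_h\xi^T\phi)^+$. On the unit sphere these functions converge uniformly to $\int_B((\operatorname{sign}f)\,\xi^T\phi)^+$, which is continuous, and positive by the claim. So for small $h$ the sets $Z_h$ contain a fixed ball about $0$.

The vectors $\int_B\sigma_h\phi$ are bounded. Hence there is a fixed $\varepsilon\in(0,1)$ and, for each small $h$, a function $0\le y_h'\le1$ with $\int_B\sigma_hy_h'\phi=-\varepsilon\int_B\sigma_h\phi$. The function $y_h=(y_h'+\varepsilon)/2$ satisfies

$$\varepsilon/2\le y_h\le1,\qquad\int_B\sigma_hy_h\phi=0.$$

Fix a small cube $B'$ about $0$ in the variables $s'$. Define $x_h=\bar x-\sigma\,y_h(T_h^{-1}u)$ on $T_hB\times B'$, and $x_h=\bar x$ elsewhere. Then $0\le x_h\le1$ and $\|x_h-\bar x\|_1\ge ch^\theta$. Moreover,

$$\int(\bar x-x_h)a=h^\theta\int_B\sigma_h(u)y_h(u)\,b(T_hu)\,du,$$

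where the smooth function $b(u)$ is the integral over $B'$ of $a$ times the Jacobian of the coordinates.

By Taylor's theorem, each component of $b(T_hu)$ is a linear combination of the entries of $\phi(u)$ plus an error that is $O(h)$ uniformly on $B$. The linear combination contributes nothing to the integral. The moment error is therefore at most $Ch^{1+\theta}$, and we take $h=(\delta/C)^{1/(1+\theta)}$. ∎

It remains to assemble these lemmas.

*Proof of Theorem* 2.2. Lemma 2.7 gives $\omega(\delta)\le H(R)+R\delta$ for all $R\ge0$. The function $\omega$ is bounded and nondecreasing. It is also concave, since $\|x-\bar x\|_1=\int\sigma(\bar x-x)$ is affine in $x$. At each $\delta>0$ it thus has a supergradient $R\ge0$, and for this $R$ the supremum in Lemma 2.7 is attained at $\delta$. This proves (2.3). Letting $\delta\downarrow0$ gives $\lim\omega(\delta)=\inf H=\lim H(R)$.

For $A>0$ put $K=(1+\theta)\theta^{-\gamma}A^{1-\gamma}$. Then

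$$K\delta^\gamma=\min_{R>0}\{AR^{-\theta}+R\delta\},$$

and the minimizing $R$ tends to infinity as $\delta\downarrow0$. So if $H(R)\le AR^{-\theta}$ for large $R$, then $\omega(\delta)\le K\delta^\gamma$ for small $\delta$.

Conversely, suppose that $\omega(\delta)\le K\delta^\gamma$ for $\delta\le\delta_0$, and let $R>\rho(S)/\delta_0$. Then $\omega(\delta)-R\delta$ is at most $AR^{-\theta}$ for $\delta\le\delta_0$, and is negative for $\delta>\delta_0$. Lemma 2.7 gives $H(R)\le AR^{-\theta}$. These two implications yield (2.4). ∎

*Proof of Theorem* 2.6. By (2.5) and (2.4), if $p$ has index $\theta$ on $S$, then $\omega(\delta)=O(\delta^{\theta/(1+\theta)})$. Part (c) therefore follows from Lemma 2.10(ii) and compactness, and part (d) follows from Lemma 2.12.

We turn to (a) and (b). Note that $\theta_{d-1}/(1+\theta_{d-1})=(2d-3)/(d^2-2)>2/(d+2)$. If $p$ has no real point of multiplicity $d$, both assertions follow from (c) with $m=d-1$.

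Otherwise, move such a point to the origin, so that $p$ is a form of degree $d$. The real points of multiplicity $d$ are the common zeros of the derivatives of order $d-1$, and so they form a linear subspace. By Taylor's formula, $p$ is invariant under translation by this subspace. In suitable coordinates $p$ is therefore a form $G$ in $k$ variables, with multiplicity at most $d-1$ at every nonzero point of $\mathbb R^k$. Since $p$ is square-free, $k\ge2$.

If $k\ge3$, then $G$ has index $\theta_{d-1}$ on the shell by Lemma 2.10(ii). As $\theta_{d-1}<k/d$, Lemma 2.11 and Fubini's theorem show that $p$ has index $\theta_{d-1}$ on $S$.

If $k=2$ and $p$ is not a pencil, then $G$ has a positive definite quadratic factor. Removing it leaves $\bar x$ unchanged a.e. and lowers the degree to $d-2$, so (c) applies with $m=d-1$.

If $p$ is a pencil, the zeros of $G$ in the shell are simple, so $G$ has index $1$ there. Lemma 2.11 then shows that $p$ has index $2/d$ on $S$. This proves (a) and (b).

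For (e), place the origin at an interior point of $S$, on the axis in the case of a pencil. We apply Lemma 2.13 with $f=p$ in each of the following cases.

1. For a pencil, take $w_1=w_2=1/d$. This gives $\theta=2/d$.

2. For (b), and for (c) with $m=d-1$, take $p=s_1(s_1^{d-2}-s_2^{d-1})$, with $w_1=1/(d-1)$ and $w_2=(d-2)/(d-1)^2$. This gives $\theta=\theta_{d-1}$. The second factor is irreducible because its exponents are coprime, and both factors change sign. Since $p$ is not a translate of its leading form, it has no point of multiplicity $d$ and is not a pencil.

3. For (c) with $m=1$, take $p=s_1$ and $w_1=1$.

4. For (d) with $3\le k\le N$, take $p=s_1^d-s_2^d-\dots-s_k^d$ and $w_i=1/d$. This gives $\theta=k/d$. The polynomial changes sign, and it is irreducible because it defines a smooth hypersurface in $\mathbb P^{k-1}$. The case $k=2$ is covered by pencils.

Finally, let $d=mr$ with $m,r\ge2$, and take

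$$p=\prod_{l=1}^m\big(s_2-s_1^r-l\,s_2^r\big).$$

The factors are pairwise coprime, and none has a zero, real or complex, at which its gradient vanishes. So $p$ is square-free, with multiplicity at most $m$ everywhere. Use the coordinates $u_1=s_1$, $u_2=s_2-s_1^r$, with $w_1=1/(mr^2)$ and $w_2=1/m$. The limit in Lemma 2.13 is $f=\prod_l(u_2-l\,u_1^{r^2})$, and $\theta=1/m+m/d^2$. ∎

We end with three examples. The first shows that Lewis's condition is not necessary for the square-root rate, however $\lambda$ is chosen.

EXAMPLE. Let $S=[-2,2]^2$, let the weights be the monomials of degree at most $5$, and let $p=s_1^5-s_1^4-s_2^4$. The real zeros of $p$ are the origin and a smooth curve in $s_1\ge1$. By Eisenstein's criterion at the prime $s_1-1$, $p$ is irreducible.

Any polynomial $q$ with $\{q>0\}=\{p>0\}$ a.e. on $S$ vanishes on an arc of the curve, and so is divisible by $p$. Thus $|q|\le C|s|^4$ on $S$, and $\rho\{|q|\le t\}\ge ct^{1/2}$ for small $t$. Hence $\beta=\infty$ for every choice of $\lambda$, and (2.5) cannot give an exponent above $1/3$.

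Now take $\mu^Ta=Rp-1$ in (2.1). The integrand vanishes on $\{p\le0\}$. On $\{p>0\}$ it equals $(2-Rp)^+$, and $\partial p/\partial s_1\ge1$ there. So the integral is $O(1/R)$, while $\|\mu\|_*=O(R)$. Theorem 2.2 gives $\omega(\delta)=O(\delta^{1/2})$.

EXAMPLE. In the polynomial setting with $d=2$, the bound is

$$\omega(\delta)=O\big((\delta\log(1/\delta))^{1/2}\big).$$

Indeed, either all real zeros of $p$ are simple, or $p$ is a nondegenerate quadratic form in $k\ge2$ affine coordinates. Lemmas 2.10(i) and 2.11, with (2.5), give $H(R)=O(R^{-1}\log R)$, and we apply (2.3).

The logarithm is needed for $p=s_1s_2$ if $0$ is an interior point of $S$ and the weights are smooth. Replace $\bar x$ by $1-\bar x$ on the part of a small cube about $0$ where $|s_1s_2|\le t$. The $L_1$ error has order $t\log(1/t)$. The part of $a$ that is odd in both $s_1$ and $s_2$ is $O(|s_1s_2|)$, so the moment error is $O(t^2\log(1/t))$.

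EXAMPLE. Putinar [9, Section 5] applied (1.2) to planar quadrature domains of order $r$, and obtained the exponent $1/(2r+1)$. Up to a finite set, such a domain is $\{p>0\}$ with

$$p(z)=\sum_{j<r}|P_j(z)|^2-|P_r(z)|^2,$$

where $P_j$ is a complex polynomial of degree exactly $j$. Write $p=\langle\Gamma,\Gamma\rangle$, where $\Gamma=(P_0,\dots,P_r)$ and the Hermitian form has one negative square.

The vectors $\Gamma(z)$ and $\Gamma'(z)$ are independent for every $z$, as their first two coordinates show. At a point of multiplicity at least $3$, the values of $p$, $\partial_zp$ and $\partial_z\partial_{\bar z}p$ would all be zero, so the form would vanish on the span of these two vectors. That is impossible, since the span contains a nonzero vector whose last coordinate is zero.

For $r\ge2$, Theorem 2.6(c) therefore applies with $d=2r$, $m=2$ and $\theta_2=\frac12+(2r-1)^{-2}$. From its moments of degree at most $2r$, the domain is recovered with a Hölder exponent greater than $1/3$, however large its order.
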